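\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dr}{\mathrm{drift}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Optimal Regularizers for Drifting Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Online Mirror Descent (OMD) with a regularizer of bounded gradient is a universal method for {\em drifting regret}. Bera et al.\ showed that bounded gradients suffice, and derived bounds for $p$-balls and the simplex. We prove a converse. For every convex body, symmetric cost set, norm, horizon and drift, some such regularizer, defined on distributions over the body, achieves the minimax regret up to an absolute constant. If drift is measured in the norm of the body, the regularizer can be defined on the body itself, and we determine the minimax regret within a factor of $24$ from the static regret. For a symmetric body and an unrelated norm, the guarantee of a regularizer on the body loses a factor $O(\log T)$, and this is tight. We obtain explicit optimal rates for experts in any finite metric space, and for $p$-balls with costs and drift measured in two other $\ell_r$-norms. We also give a $6$-competitive algorithm for the $1$-lookahead problem on the $2$-ball.
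\end{abstract}

\section{Introduction}
In online convex optimization, a decision maker repeatedly chooses a point of a convex body and then learns what that choice costs. Classically, her total cost over $T$ rounds is compared with that of the best fixed point. When the environment changes, a better benchmark is an adversary who may {\em drift} along any path of length at most $L$. The excess cost over this benchmark is the {\em drifting} (or dynamic) regret, studied by Zinkevich~\cite{zink}.

Two geometries are well understood. On the Euclidean ball the optimal rate is $\sqrt{T(1+L)}$, and Zhang, Lu and Zhou~\cite{zlz} attain it without knowing $L$. On the simplex, a line of work on tracking experts~\cite{hw,cgls,bcns} leads to the rate $\sqrt{T(1+L)\log n}$. Bera et al.~\cite{bera} explain both rates by one primal-dual argument, which also covers $p$-balls for $1<p\le2$. They show that OMD has low drifting regret if its regularizer is strongly convex and has a {\em bounded gradient}. On the simplex they secure this by {\em shifting} the entropy.

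This sufficient condition is now textbook material~\cite[Chapter 14]{orabona}, and later work treats unbounded domains~\cite{jc}. Drifting regret has also been reduced to static regret in a space of sequences~\cite{jo}, and to switching regret~\cite{wang}. On the other hand, optimal regret on every interval does not imply optimal drifting regret~\cite{wzz}. These results do not determine the optimal rate for a general body and norm, nor whether a good regularizer exists there.

For a {\em fixed} adversary, the existence question has an answer. Srebro, Sridharan and Tewari~\cite{sst}, building on Pisier~\cite{pisier}, show that on symmetric bodies OMD matches any polynomial regret bound up to logarithmic factors. Gatmiry, Schneider and Jegelka~\cite{gsj} match the asymptotic coefficient of $\sqrt T$ up to a constant. In this paper we ask whether bounded gradients are equally universal when the adversary drifts.

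\subsection{Our Contribution}
We allow the body, the cost set and the drift norm to be chosen independently. Our approach is to dualize the {\em search for a regularizer}. The obstruction to a good regularizer is a random walk in the body with large fair steps and a small bias. We then turn such a walk into a drifting adversary. Write $V(T,L)$ for the minimax drifting regret. Our results are as follows.
\begin{itemize}
\item {\em $0$-lookahead:} Our main result is Theorem~\ref{thm:main}. On every instance, OMD over distributions with a regularizer of bounded gradient has regret at most $53V(T,L)$. When drift is measured in the norm of the body, as in~\cite{bera}, ordinary OMD suffices, and
\[
V(T,L)=\Theta\big(m\,V(\lfloor T/m\rfloor,0)\big),\qquad m=\lfloor L\rfloor+1,
\]
with absolute constants. Even at $L=0$ this adds to~\cite{sst,gsj}, since it holds at each finite horizon and for asymmetric bodies. For a symmetric body and any norm, we express $V(T,L)$ through static quantities up to a factor $O(\log T)$. We also show that the primal-dual framework of~\cite{bera} must sometimes lose this factor.
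\item {\em Explicit rates:} For $n$ experts in any metric space, the minimax regret is $\Theta(\min\{T,\sqrt{T(\log n+\Lambda L)}\})$, where $\Lambda$ is the exponential growth rate of balls (Theorem~\ref{thm:experts}). The experts theorem of~\cite{bera} concerns the uniform metric. We also find the dimension-free rate for $p$-balls when costs and drift use other exponents (Theorem~\ref{thm:lp}).
\item {\em $1$-lookahead:} On a $2$-ball of radius $D$ lying at distance $\eps$ from the boundary of the orthant, \cite{bera} obtains the competitive ratio $D/\eps$. A short reduction to a known algorithm gives the ratio $6$, even for $\eps=0$ (Theorem~\ref{thm:la}).
\end{itemize}
The regularizers of Theorems~\ref{thm:experts} and~\ref{thm:lp} are explicit. Those of Theorem~\ref{thm:main} are defined by a supremum, and we do not claim that they can be computed efficiently.

\subsection{Organization}
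Section~\ref{sec:prelim} fixes the model and recalls the OMD bound. Section~\ref{sec:dual} develops the duality between regularizers and walks, and Section~\ref{sec:main} uses it to prove the main theorem. Sections~\ref{sec:experts} and~\ref{sec:lp} give the explicit rates. Section~\ref{sec:la} treats $1$-lookahead. All deferred proofs appear in the Appendix.

\section{Preliminaries}\label{sec:prelim}
An {\bf instance} consists of a compact convex set $K\subset\mathbb R^n$ with more than one point, a compact convex {\bf cost set} $C=-C$, and a {\bf drift norm} $\|\cdot\|$. The norm has unit ball $\ball$ and dual norm $\|\cdot\|_\star$. We work within the affine hull of $K$, so the norm need only be defined on the span of $K-K$. We put $|x|=\max_{c\in C}\ip cx$.

In round $t=1,\dots,T$ the decision maker picks $x_{t-1}\in K$ and then sees $c_t\in C$. Her {\bf regret} against $u_1,\dots,u_T\in K$ is $\sum_t\ip{c_t}{x_{t-1}-u_t}$, and $\dr(u)=\sum_{t<T}\|u_{t+1}-u_t\|$. The {\bf minimax regret} $V(T,L)$ is the least regret that an algorithm can guarantee against all costs and all $u$ with $\dr(u)\le L$. It is unchanged by translating $K$. By linearity we may take algorithms to be deterministic. As usual, upper bounds extend to convex costs with subgradients in $C$.

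A {\bf fair sequence} is a martingale difference sequence $\xi_1,\xi_2,\dots$ with values in $C$, on a finite probability space. Every algorithm has expected cost zero on $c_t=-\xi_t$. Hence, for any random path $u$ in $K$, even one that depends on the future,
\begin{equation}\label{eq:fair}
\dr(u)\le L\text{ always}\quad\Longrightarrow\quad \E\sum_t\ip{\xi_t}{u_t}\le V(T,L).
\end{equation}
For a compact set $A$, let $M_\tau(A)$ be the supremum of $\E\max_{u\in A}\ip{\xi_1+\dots+\xi_\tau}{u}$ over fair sequences. Thus $M_\tau(K)\le V(\tau,0)$. We write $\eps_t$ for independent uniform signs, and use Khintchine's inequality $\E|\eps_1+\dots+\eps_\tau|\ge\sqrt{\tau/2}$.

For a finite metric space $S$, let $\cP(S)$ be the simplex of distributions on $S$. The {\bf earthmover norm} of $\mu-\mu'$ is the least expected distance under a coupling of $\mu$ and $\mu'$. Its dual norm is the Lipschitz constant of a function on $S$.

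A {\bf regularizer of type} $(\rho,\alpha,\lambda)$ is a convex function $R:K\to\mathbb R$ such that $\max R-\min R\le\rho$, $R$ is $\alpha$-Lipschitz for $\|\cdot\|$, and
\begin{equation}\label{eq:mid}
\Delta_R(x,y):=R(x)+R(y)-2R\big(\tfrac{x+y}2\big)\ \ge\ |x-y|-\lambda\qquad(x,y\in K).
\end{equation}
The learning rate is absorbed into $R$. If $R$ is $\sigma$-strongly convex for $|\cdot|$, then $\Delta_R(x,y)\ge\sigma|x-y|^2/4$, so \eqref{eq:mid} holds with $\lambda=1/\sigma$.

To define {\bf Online Mirror Descent}, extend $R$ by $R(y)=\min_{x\in K}\{R(x)+\alpha\|y-x\|\}$. All its subgradients then have dual norm at most $\alpha$. Put $g_{-1}=c_0=0$, and for $t\ge0$ choose
\[
x_t\in\operatorname*{arg\,min}_{x\in K}\{\ip{c_t-g_{t-1}}x+R(x)\}.
\]
First-order optimality provides $g_t\in\partial R(x_t)$ with
\begin{equation}\label{eq:opt}
\ip{c_t-g_{t-1}+g_t}{u-x_t}\ge0\qquad(u\in K).
\end{equation}
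For differentiable $R$ one may take $g_t=\nabla R(x_t)$, which is the usual update. The next lemma is essentially the bound of~\cite{bera}, stated under the weaker hypothesis~\eqref{eq:mid}. It is proved in Appendix~\ref{app:omd}.

\begin{lemma}[Mirror Descent Lemma]\label{lem:omd}
With a regularizer of type $(\rho,\alpha,\lambda)$, OMD has regret at most $\rho+\alpha\,\dr(u)+\lambda T$ against every path $u$ in $K$.
\end{lemma}

Let $U(T,L)$ be the infimum of $\rho+\alpha L+\lambda T$ over all regularizers on $K$. The lemma gives $V(T,L)\le U(T,L)$.

\section{The $0$-lookahead setting}
\subsection{Warmup: A dual for the choice of regularizer}\label{sec:dual}
A {\bf walk} moves a point inside $K$ for a bounded number of steps. Each step is chosen as a function of the history and is of one of two kinds.
\begin{itemize}
\item A {\em slide} moves from $y$ to a chosen $y'\in K$. Its length is $\|y'-y\|$.
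\item A {\em split} chooses $h$ with $y\pm h\in K$, possibly $h=0$, and moves to $y+h$ or $y-h$ by a fair coin. Before the toss, the split may be {\em marked}. A marked split earns $|h|$.
\end{itemize}
The {\em gain} of a walk is its expected total earning. In a {\em $(T,L)$-walk}, every run has at most $T$ marked splits, and every stretch without a marked split has total slide length at most $L/T$. Let $Q(T,L)$ be the supremum of the gain over all $(T,L)$-walks and starting points.

\begin{theorem}\label{thm:dual}
Let $L>0$ and $Q=Q(T,L)$. There is a regularizer of type $(Q,Q/L,2Q/T)$, and $Q\le U(T,L)\le4Q$.
\end{theorem}
\begin{proof}
As in~\cite{pisier,sst}, we define the regularizer by optimizing over random processes. The slides are what will bound its gradient. For an arbitrary walk, let $N$ be the number of marked splits and $\ell$ the total slide length. Set
\[
F(x)=\sup_{\text{walks from }x}\E\Big[\text{total earning}-\frac QTN-\frac QL\ell\Big].
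\]
The empty walk shows $F\ge0$. We claim that $F\le Q$.

Given a walk, subdivide its slides and insert a marked split with $h=0$ whenever the accumulated slide length reaches a positive multiple of $L/T$. The new number $N'$ of marked splits is at most $N+T\ell/L$. Cut each run after every $T$-th marked split, and number the pieces $k=0,1,\dots$. Piece $k$ occurs only if $N'\ge kT$, and conditionally on its past it is a $(T,L)$-walk. So the gain is at most
\[
Q\sum_{k\ge0}\Pr[N'\ge kT]\le Q+\frac QT\E N'\le Q+\frac QT\E N+\frac QL\E\ell,
\]
which proves the claim.

Now prepend a step to nearly optimal walks. A slide gives $F(x)\ge F(y)-(Q/L)\|x-y\|$. An unmarked split shows that $F$ is midpoint concave, hence concave by continuity. A marked split gives
\[
F\big(\tfrac{x+y}2\big)\ge\tfrac12F(x)+\tfrac12F(y)+\tfrac12|x-y|-Q/T.
\]
Therefore $R=-F$ has the stated type, and $U(T,L)\le4Q$.

Conversely, let $R$ have type $(\rho,\alpha,\lambda)$. Follow a $(T,L)$-walk until it ends or completes its $T$-th marked split. The expected value of $R$ rises by at least $|h|-\lambda/2$ at a marked split, and does not fall at other splits. The slides lower it by at most $\alpha L$ in total. So the gain is at most $\rho+\alpha L+\lambda T/2$.
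\end{proof}

By truncating, and padding with trivial splits, we may assume that a $(T,L)$-walk ends with its $T$-th marked split. Let $X_t$ be the position and $\cF_t$ the history just after the $t$-th marked split, whose displacement is $\eps_th_t$. Before the toss, choose $z_t\in C$ with $\ip{z_t}{h_t}=|h_t|$. Then $\xi_t=\eps_tz_t$ is a fair sequence, and
\begin{equation}\label{eq:walk}
\text{gain}=\sum_t\E\ip{\xi_t}{X_t},\qquad
\big\|\E[X_s-X_t\mid\cF_t]\big\|\le\frac{(s-t)L}T\quad(s\ge t).
\end{equation}

Walks also limit every dual incrementing algorithm in the sense of~\cite{bera}. Such an algorithm fixes $\alpha$ and chooses $b_t$, as a function of $c_1,\dots,c_t$, with $\|b_t\|_\star\le\alpha$. With the boundary convention $b_0=b_T=0$, weak duality certifies the regret bound
\[
\sum_t\ip{c_t}{x_{t-1}}+\sum_t\max_{u\in K}\ip{b_t-b_{t-1}-c_t}{u}+\alpha L.
\]
Take $c_t=-\xi_t$ and substitute $u=X_t$. The expectation is at least $\text{gain}-\sum_{t<T}\E\ip{b_t}{X_{t+1}-X_t}+\alpha L$, which by \eqref{eq:walk} is at least the gain. So no such algorithm can always certify a bound below $Q(T,L)$.

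\subsection{Drifting Regret for Arbitrary Norms}\label{sec:main}
We now compare walks with drifting adversaries. A walk pays only for its slides, whereas an adversary pays for all of her movement but knows the future.

\begin{theorem}[Main Theorem]\label{thm:main}
The following hold in every dimension.
\begin{enumerate}
\item[(a)] For every instance, $T\ge1$ and $L>0$, there are a finite set $S\subset K$ and a regularizer on $\cP(S)$, Lipschitz for the earthmover norm with constant $13V(T,L)/L$, such that playing the means of the OMD iterates has regret at most $53V(T,L)$ against drift $L$.
\item[(b)] Suppose $\ball=K-K$ and $0\le L<T$. With $m=\lfloor L\rfloor+1$ and $\tau=\lfloor T/m\rfloor$,
\[
mV(\tau,0)\le V(T,L)\le U(T,L)\le24\,mV(\tau,0).
\]
\item[(c)] Suppose $K=-K$, $T=2^J$ and $L>0$. Put $\Gamma_0=M_T(K)$ and $\Gamma_j=2^jM_{T/2^j}(K\cap2^{-j-1}L\ball)$ for $1\le j\le J$. Then
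\[
\max_j\Gamma_j\le V(T,L)\le U(T,L)\le4\sum_{j=0}^J\Gamma_j\le4(1+\log_2T)V(T,L).
\]
\item[(d)] For every sufficiently large $J$ and $T=L=4^J$, there is an instance with $K=-K$, $U(T,L)\ge Q(T,L)\ge T$ and $V(T,L)\le55T/J$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Part (a).} We need a version of \eqref{eq:fair} in which the drift is bounded only on average. It is proved in Appendix~\ref{app:mean}.

\begin{lemma}\label{lem:mean}
Let $L>0$. If $\xi$ is a fair sequence and $u$ is a random path in $K$ with $\E\,\dr(u)\le L$, then $\E\sum_t\ip{\xi_t}{u_t}\le13V(T,L)$.
\end{lemma}

Write $V=V(T,L)$. We may assume $V>0$, since otherwise all costs are constant on $K$. Let $S$ be a finite $\eta$-net of $K$ for the norm $\|\cdot\|+|\cdot|$. Consider the instance with body $\cP(S)$, cost vectors $(\ip cs)_{s\in S}$ for $c\in C$, and the earthmover norm of the metric $\|s-s'\|$.

Given a $(T,L)$-walk in $\cP(S)$, we couple it with a particle $Y\in S$. The invariant is that, conditionally on the history of the walk, the law of $Y$ is the current position $\mu$.
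\begin{itemize}
\item Initially, draw $Y$ from the starting position.
\item At a slide from $\mu$ to $\mu'$, move $Y$ by an optimal coupling. Its expected movement is the length of the slide.
\item At a split to $\mu\pm h$, keep $Y$ fixed, and let the coin show $\pm$ with probability $(\mu\pm h)(Y)/(2\mu(Y))$.
\end{itemize}
The last rule is the splitting device of Aumann and Maschler~\cite{am}. Given the history of the walk, the event that the coin shows $\pm$ and $Y=s$ has probability $(\mu\pm h)(s)/2$. So the coin is fair and the invariant is preserved.

Let $u_t$ be the particle just after the $t$-th marked split. Then $\E\,\dr(u)\le L$. By \eqref{eq:walk} and the invariant, the gain equals $\E\sum_t\ip{\xi_t}{u_t}$ for a fair sequence $\xi$ in $C$. By Lemma~\ref{lem:mean} it is at most $13V$. Theorem~\ref{thm:dual} now gives a regularizer on $\cP(S)$ of type $(13V,13V/L,26V/T)$.

Rounding a path in $K$ to $S$ adds at most $2\eta T$ to its drift and $\eta T$ to its cost. By Lemma~\ref{lem:omd} the regret is at most $52V+26\eta TV/L+\eta T$. This is at most $53V$ for small $\eta$.

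\medskip\noindent{\bf Part (b).} The adversary can force regret $V(\tau,0)$ in each of $m$ consecutive blocks, using zero costs in the remaining rounds. Since $K$ has diameter $1$, her drift is at most $m-1\le L$. This proves the lower bound.

For the upper bound, translate so that $0\in K\subseteq\ball$. We build a static regularizer on the larger body $2\ball$ and restrict it to $K$. This is the general form of shifting the entropy. Let $Q_0$ be the supremum of the gain of walks in $2\ball$ with no slides and at most $\tau$ marked splits. Such walks are martingales, so their gain is $\E\ip{\sum_t\xi_t}{X_\tau}$. As $2\ball=2K-2K$ and $C=-C$,
\[
Q_0\le M_\tau(2\ball)\le4M_\tau(K)\le4V(\tau,0).
\]
Repeat the construction of Theorem~\ref{thm:dual} on $2\ball$, with horizon $\tau$ and with slides forbidden. It gives a midpoint convex $R:2\ball\to[-Q_0,0]$ satisfying \eqref{eq:mid} with $\lambda=2Q_0/\tau$. Being bounded, $R$ is convex on the interior of $2\ball$.

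For distinct $x,y\in K$ and $0<\theta<1$, the point $y+\theta(y-x)/\|y-x\|$ lies in that interior. Convexity gives $R(y)-R(x)\le Q_0\|y-x\|/\theta$. Letting $\theta\to1$, we see that $R$ has type $(Q_0,Q_0,2Q_0/\tau)$ on $K$. Finally, $1+L\le2m$ and $T/\tau\le2m$, so $U(T,L)\le6mQ_0$.

\medskip\noindent{\bf Part (c).} Clearly $\Gamma_0\le V(T,L)$. For $j\ge1$ put $K_j=K\cap2^{-j-1}L\ball$. Concatenate $2^j$ independent fair sequences of length $T/2^j$, and let $u$ be the best point of $K_j$ in each block. Each jump has length at most $2^{-j}L$, so \eqref{eq:fair} gives $\Gamma_j\le V(T,L)$.

By Theorem~\ref{thm:dual} it remains to show $Q(T,L)\le\sum_j\Gamma_j$. We use chaining in time. Split the rounds into $2^j$ equal blocks, and let $t_j$ be the last round of the block containing $t$. For any $(T,L)$-walk,
\[
X_t=X_T+\sum_{j=1}^J(X_{t_j}-X_{t_{j-1}}).
\]
Substitute this into the formula for the gain in \eqref{eq:walk}. The term $X_T$ contributes at most $\Gamma_0$. At level $j$, only the $2^{j-1}$ blocks that are left halves of their parents contribute. Such a block $I$, with last round $e$, contributes
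\[
\E\Big\langle\sum_{t\in I}\xi_t,\,Z\Big\rangle,\qquad Z=\E[X_e-X_{e+T/2^j}\mid\cF_e].
\]
We have $Z\in K-K=2K$, and $\|Z\|\le2^{-j}L$ by \eqref{eq:walk}. Hence $Z\in2K_j$, and the block contributes at most $2M_{T/2^j}(K_j)$. Level $j$ therefore contributes at most $\Gamma_j$.

\medskip\noindent{\bf Part (d)} is proved in Appendix~\ref{app:gap}.
\end{proof}

As in~\cite{zlz}, the drift need not be known in advance. The proof is in Appendix~\ref{app:mean}.

\begin{corollary}\label{cor:adapt}
For every instance and $T$, an exponentially weighted average of the algorithms in part (a) has regret $O(V(T,L))$ for all $L>0$ simultaneously. The implied constant is absolute.
\end{corollary}

\subsection{Drifting Regret for Expert Settings}\label{sec:experts}
Let $d$ be any metric on $n\ge2$ experts. Take $K=\cP([n])$, $C=[-1,1]^n$ and the earthmover norm, so that switching from $i$ to $j$ uses $d(i,j)$ units of drift. Define the {\em growth rate}
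\[
\Lambda=\max_{i\in[n],\ \delta>0}\frac{\ln\#\{j:d(i,j)\le\delta\}}{\delta}.
\]
For the uniform metric $\Lambda=\ln n$. For the shortest-path metric of a connected unweighted graph of bounded degree, $\Lambda=\Theta(1)$.

\begin{theorem}\label{thm:experts}
For every metric, $T\ge1$ and $L\ge0$, with absolute constants,
\[
V(T,L)=\Theta\Big(\min\Big\{T,\sqrt{T(\ln n+\Lambda L)}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
The shift in~\cite{bera} adds the same mass to every expert. We instead let each expert share mass with its neighbours. Put
\[
A_{ij}=\frac{e^{-3\Lambda d(i,j)}}{\sum_ke^{-3\Lambda d(k,j)}},\qquad R(x)=\kappa\sum_i(Ax)_i\ln(Ax)_i.
\]
The columns of $A$ sum to one, so we may take $\rho=\kappa\ln n$. The $k$-th closest expert to $j$, counting $j$ as the first, is at distance at least $(\ln k)/\Lambda$. Since $se^{-s}$ decreases for $s\ge1$,
\begin{equation}\label{eq:kernel}
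\sum_{i\ne j}A_{ij}\le1-\Big(\sum_{k\ge1}k^{-3}\Big)^{-1}<0.2,\qquad
\sum_i3\Lambda d(i,j)A_{ij}\le\sum_{k\ge2}\frac{3\ln k}{k^3}<0.6.
\end{equation}
The first bound gives $\|Ah\|_1\ge\sum_j(2A_{jj}-1)|h_j|\ge0.6\|h\|_1$. By Pinsker's inequality $R$ is $0.36\kappa$-strongly convex for $\ell_1$, so we may take $\lambda=3/\kappa$.

Next we bound the gradient. By the triangle inequality, $f_i=\ln(Ax)_i$ is a $3\Lambda$-Lipschitz function of $i$. We have $\partial_jR(x)/\kappa=1+\sum_iA_{ij}f_i$, which is within $0.6$ of $1+f_j$ by \eqref{eq:kernel}. For $j\ne j'$ we have $\Lambda d(j,j')\ge\ln2$, and so
\[
|\partial_jR(x)-\partial_{j'}R(x)|\le\kappa\big(3\Lambda d(j,j')+1.2\big)\le5\kappa\Lambda d(j,j').
\]
Thus we may take $\alpha=5\kappa\Lambda$. With the best $\kappa$, Lemma~\ref{lem:omd} gives regret at most $2\sqrt{3T(\ln n+5\Lambda L)}$. The regret is also at most $2T$.

For the lower bound, first consider $N\ge2$ experts and a block of $\tau$ rounds. Let $k=\min\{\tau,\lfloor\log_2N\rfloor\}$, and label $2^k$ of the experts by $y\in\{\pm1\}^k$. Form $k$ segments of $\lfloor\tau/k\rfloor$ rounds. In segment $i$ put $\xi_t(y)=\eps_ty_i$, and let all other entries be zero. By Khintchine's inequality, the best expert collects at least $\frac12\sqrt{k\tau}$ in expectation. Taking $N=n$ and $\tau=T$ gives the bound $\Omega(\min\{T,\sqrt{T\ln n}\})$.

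Now take a ball of radius $\delta$ containing $N=e^{\Lambda\delta}$ experts. Repeat the construction inside it for $m=\min\{T,1+\lfloor L/(2\delta)\rfloor\}$ blocks of length $\tau=\lfloor T/m\rfloor$. The drift is at most $2\delta(m-1)\le L$, so $V(T,L)\ge\frac m2\sqrt{k\tau}$. If $k=\tau$, this is at least $T/4$. Otherwise $m<T$, so $m\ge L/(2\delta)$, and also $k\ge\Lambda\delta/2$. The bound is then at least $\frac12\sqrt{\Lambda LT/8}$.
\end{proof}

\subsection{Drifting Regret for $p$-balls}\label{sec:lp}
Let $K$ be the unit $p$-ball of $\mathbb R^n$. Let the costs be $1$-Lipschitz for $\ell_s$, so that $|\cdot|=\|\cdot\|_s$, and measure drift in $\ell_r$. The case treated in~\cite{bera} is $p=s=r\le2$. We assume $s\ge p$, since otherwise the regret in a single round grows with $n$.

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$, $p\le s\le\infty$ and $1\le r\le\infty$. Put
\[
a=1+p\Big(1-\frac1r\Big),\qquad
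\theta=\begin{cases}\frac{1/p-1/s}{1/p-1/r}&r>p,\\ \infty&r\le p,\end{cases}\qquad
\gamma=\min\Big\{\frac12,\frac1a,\theta\Big\}.
\]
For $1\le L\le T$, with constants depending only on $p,r,s$,
\[
\sup_nV(T,L)=\Theta\big(T^{1-1/\max\{p,2\}}+L^\gamma T^{1-\gamma}\big).
\]
The upper bound is attained by OMD on $K$.
\end{theorem}

For $r\ge p$ the regularizer is a multiple of $\sum_i|x_i|^a$. Here $a$ is the smallest exponent for which the gradient is bounded on $K$, independently of $n$, in the norm dual to $\ell_r$. For example, the Euclidean ball with $r=s=\infty$ calls for a cubic regularizer and has rate $L^{1/3}T^{2/3}$. The proof is in Appendix~\ref{app:lp}.

\section{The $1$-lookahead setting}\label{sec:la}
Here the decision maker sees the cost $f_t$ before choosing $x_t$, and pays $f_t(x_t)+\|x_t-x_{t-1}\|_2$. She is compared with the optimal offline cost $\mathrm{OPT}$. For general convex costs the best competitive ratio is linear in the dimension~\cite{sellke,chr}. For well-conditioned costs, moving towards the minimizer has a dimension-free ratio~\cite{agg}; see also~\cite{bansal} for the line. Linear costs are not well-conditioned, but on a ball a change of variables reduces them to that case.

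\begin{theorem}\label{thm:la}
Let $K$ be a $2$-ball of radius $D$, and let each $f_t$ be affine and non-negative on $K$. There is an online algorithm with total cost at most $6\,\mathrm{OPT}+O(D)$. The additive term is zero if both players start at the center.
\end{theorem}
\begin{proof}
Changing the starting points costs $O(D)$. So we rescale to the unit ball and start at $0$. Subtract $\min_Kf_t\ge0$, which both players pay. Then $f_t(x)=\beta_t(1-\ip{v_t}x)$, with $\beta_t\ge0$ and $\|v_t\|_2=1$. Define
\[
q_t(z)=\frac{\beta_t}2\|z-v_t\|_2^2,\qquad \pi(z)=\frac{2z}{1+\|z\|_2^2}.
\]
The map $\pi$, which takes the Poincar\'e model to the Klein model, sends $K$ into $K$ and is $2$-Lipschitz. On $K$ we have $q_t\le f_t$ and $f_t(\pi(z))=2q_t(z)/(1+\|z\|_2^2)\le2q_t(z)$.

Let $z_0=0$. Move from $z_{t-1}$ towards $v_t$ until the distance moved, $\delta_t$, equals $q_t(z_t)/2$. Play $x_t=\pi(z_t)$. The cost of the round is at most $2q_t(z_t)+2\delta_t=6\delta_t$. We claim that, for every $y$,
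\begin{equation}\label{eq:pot}
\delta_t+\|z_t-y\|_2-\|z_{t-1}-y\|_2\le q_t(y).
\end{equation}
This is clear if $\delta_t=0$ or $y=z_t$. Otherwise let $\varphi$ be the angle between $y-z_t$ and $v_t-z_t$. By convexity of the norm, the left side is at most $\delta_t(1-\cos\varphi)$. If $\cos\varphi\le0$, then $q_t(y)\ge q_t(z_t)=2\delta_t$. If $\cos\varphi>0$, then $q_t(y)\ge2\delta_t\sin^2\varphi\ge\delta_t(1-\cos\varphi)$. This proves \eqref{eq:pot}.

Apply \eqref{eq:pot} at the offline positions $y_t$ and sum over $t$. The triangle inequality gives $\sum_t\delta_t\le\sum_t(q_t(y_t)+\|y_t-y_{t-1}\|_2)\le\mathrm{OPT}$.
\end{proof}

\appendix
\noindent{\large\bf Appendix}

\section{Mirror Descent Lemma}\label{app:omd}
\begin{proof}[Proof of Lemma~\ref{lem:omd}]
Let $B_t(y)=R(y)-R(x_t)-\ip{g_t}{y-x_t}\ge0$. The subgradient inequality at the midpoint of $x_t$ and $y$ gives $B_t(y)\ge\Delta_R(x_t,y)$. Hence
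\[
\ip{c_t}{x_{t-1}-x_t}\le|x_t-x_{t-1}|\le B_{t-1}(x_t)+\lambda.
\]
By \eqref{eq:opt},
\[
\ip{c_t}{x_t-u_t}\le\ip{g_{t-1}-g_t}{x_t-u_t}=B_{t-1}(u_t)-B_t(u_t)-B_{t-1}(x_t).
\]
Add these two inequalities and sum over $t$. The regret is at most
\[
\lambda T+B_0(u_1)-B_T(u_T)+R(u_T)-R(u_1)-\sum_{t<T}\ip{g_t}{u_{t+1}-u_t}.
\]
By \eqref{eq:opt} at $t=0$, we have $B_0(u_1)\le R(u_1)-R(x_0)$. The lemma follows from $R(u_T)-R(x_0)\le\rho$ and $\|g_t\|_\star\le\alpha$.
\end{proof}

\section{$0$-lookahead: Random and Unknown Drift}\label{app:mean}
Translate so that $0\in K$. Put $G=\max_{x\in K}|x|$ and $\sigma=G\sqrt T$. Choose $c\in C$ and $x\in K$ with $\ip cx=G$. Using $\xi_t=\eps_tc$ and the fixed points $0$ and $x$, Khintchine's inequality gives
\begin{equation}\label{eq:sigma}
\sigma\le\sqrt8\,V(T,0).
\end{equation}
We also need
\begin{equation}\label{eq:scale}
V(T,kL)\le2kV(T,L)\qquad(k\ge1).
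\end{equation}
To prove this we use the constraint reduction of~\cite{co}. Run an optimal algorithm for drift $L$. When it proposes $y$, play a point $x\in K$ closest to $ky$ in $|\cdot|$. The $|\cdot|$-distance to $K$ is convex and $1$-Lipschitz for $|\cdot|$, so it has a subgradient $g\in C$ at $ky$. On receiving $c$, feed $c'=(c+g)/2\in C$ to the algorithm. For $u\in K$,
\[
\ip c{x-u}\le\ip c{ky-u}+|ky-x|\le\ip{c+g}{ky-u}=2k\ip{c'}{y-u/k}.
\]
If a path $u$ has drift at most $kL$, then $u/k$ lies in $K$ and has drift at most $L$. Summing over the rounds gives \eqref{eq:scale}.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Write $V=V(T,L)$. Let $\nu\ge0$ be the least integer with $\dr(u)\le2^\nu L$. Then $2^\nu\le1+2\,\dr(u)/L$, so $\E2^\nu\le3$.

For each $j\ge0$, run an optimal algorithm for drift $2^jL$ on the costs $-\xi_t$. Call its points $x^j_{t-1}$, and put $Z_j=\sum_t\ip{\xi_t}{x^j_{t-1}}$. Orthogonality of martingale differences gives $\E Z_j^2\le\sigma^2$. By \eqref{eq:scale}, on every outcome,
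\[
\sum_t\ip{\xi_t}{u_t}\le2^{\nu+1}V+Z_\nu.
\]
Two applications of Cauchy--Schwarz, followed by \eqref{eq:sigma}, give
\[
\E Z_\nu\le\sigma\sum_j\sqrt{\Pr[\nu=j]}\le\sigma\sqrt{2\,\E2^\nu}\le\sqrt{48}\,V.
\]
The total is at most $6V+7V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Assume $\sigma>0$. No path has drift above $L_{\max}=T\operatorname{diam}K$. For $k\ge1$ let $\mathcal L_k=\{0<L\le L_{\max}:V(T,L)\le2^k\sigma\}$. Since $V\le2GT$, finitely many $k$ suffice to cover all such $L$.

For each non-empty $\mathcal L_k$, choose $L_k\in\mathcal L_k$ with $2L_k\ge\sup\mathcal L_k$, and run the algorithm of part (a) for drift $2L_k$. By \eqref{eq:scale}, its regret is $O(2^k\sigma)$ for every $L\in\mathcal L_k$. The costs of these algorithms lie in $[-G,G]$ in each round. So exponential weights, with prior proportional to $2^{-k}$ and rate $1/\sigma$, loses at most $(k\ln2+\frac12)\sigma$ to algorithm $k$. For the least $k$ with $L\in\mathcal L_k$, \eqref{eq:sigma} gives $2^k\sigma\le6V(T,L)$.
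\end{proof}

\section{$0$-lookahead: The Logarithmic Gap}\label{app:gap}
We prove Theorem~\ref{thm:main}(d). Let $T=L=4^J$, and let $\tau_j=2^{J+j}$ for $1\le j\le J$.

\subsection{The Instance}
The coordinates are the nodes of a complete binary tree of depth $T$, and $K$ is the unit $\ell_1$-ball. For an internal node $v$ with children $v^\pm$, put $d_v=e_v-\frac12(e_{v^+}+e_{v^-})$. For a leaf, put $d_v=e_v/T$. These vectors form a basis, and the drift norm is the $\ell_1$-norm in this basis. Thus $\|b\|_\star=\max_v|\ip b{d_v}|$.

For an internal node $w$, define $c_w^j(v)=\pm\max\{0,1-k/\tau_j\}$ if $v$ lies $k\ge0$ levels below $w^\pm$ in its subtree, and $c_w^j(v)=0$ otherwise. Let $c_w=\frac1J\sum_jc^j_w$, and let $C$ be the convex hull of the vectors $\pm c_w$.

Say that $w$ {\em $j$-covers} $v$ if $v$ is a proper descendant of $w$ at distance at most $\tau_j$. A node $j$-covers fewer than $2^{\tau_j+1}$ nodes. From the definitions,
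\begin{equation}\label{eq:cover}
c^j_w(v)\text{ and }\tau_j\ip{c_w^j}{d_v}\text{ lie in }[-1,1]\text{ and vanish unless $w$ $j$-covers $v$.}
\end{equation}
In particular $\ip{c_w^j}{d_w}=0$, because the two children have opposite signs.

Consider the walk that starts at the root and repeats the following $T$ times. From $e_v$ it slides to $\frac12(e_{v^+}+e_{v^-})$, and then makes a marked split to $e_{v^\pm}$. The slide has length $1=L/T$. The split earns at least $\ip{c_v}{\frac12(e_{v^+}-e_{v^-})}=1$. By Theorem~\ref{thm:dual}, $U(T,L)\ge Q(T,L)\ge T$.

\subsection{The Minimax Regret}
We first derive the symmetrization bound of~\cite{rst} in the form we need:
\begin{equation}\label{eq:sym}
V(T,L)\le2\max_{(w_s)}\E\max_{\dr(u)\le L}\sum_{s=1}^T\eps_s\ip{c_{w_s}}{u_s}.
\end{equation}
Here $u$ is a path in $K$, and each node $w_s$ is a function of $\eps_1,\dots,\eps_{s-1}$.

For arbitrary vectors $c_s$, let $\Psi_T(c_1,\dots,c_T)=\max_{\dr(u)\le L}\sum_s\ip{-c_s}{u_s}$, and recursively let
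\[
\Psi_{t-1}(c_{<t})=\max_{z\in C}\tfrac12\big[\Psi_t(c_{<t},2z)+\Psi_t(c_{<t},-2z)\big].
\]
The function $f=\Psi_t(c_{<t},\cdot)$ is a supremum of affine functions with slopes in $-K$. So we can play $x\in K$ with $-x\in\partial f(0)$. Then $g(c)=f(c)-f(0)+\ip cx$ is convex, non-negative and zero at $0$. Hence $g(c)\le\frac12g(2c)+\frac12g(-2c)$, which gives $\ip cx+f(c)\le\Psi_{t-1}(c_{<t})$ for $c\in C$. Summing over $t$ gives $V(T,L)\le\Psi_0$. By convexity each maximum over $z$ is attained at some $\pm c_w$, and the sign is immaterial. This proves \eqref{eq:sym}.

Fix $(w_s)$, and put $u_t=u_1$ for $t\le0$. For every $j$ and $s$,
\[
u_s=\sum_{t=s-\tau_j}^{s-1}\Big[\frac{u_t}{\tau_j}+\frac{t-s+\tau_j+1}{\tau_j}(u_{t+1}-u_t)\Big].
\]
Let $I_j(t)$ be the set of rounds $s\in[1,T]$ with $t<s\le t+\tau_j$. Exchanging sums gives
\begin{equation}\label{eq:cert}
\sum_s\eps_s\ip{c_{w_s}}{u_s}=\frac1J\sum_{t=1-T}^{T-1}\big[\ip{a_t}{u_t}+\ip{b_t}{u_{t+1}-u_t}\big],
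\end{equation}
where
\[
a_t=\sum_j\frac1{\tau_j}\sum_{s\in I_j(t)}\eps_sc^j_{w_s},\qquad
b_t=\sum_j\sum_{s\in I_j(t)}\frac{t-s+\tau_j+1}{\tau_j}\,\eps_sc^j_{w_s}.
\]
This dual solution depends on future costs, so the lower bound at the end of Section~\ref{sec:dual} does not apply to it.

By \eqref{eq:cover}, both $a_t(v)$ and $\ip{b_t}{d_v}$ have the form
\begin{equation}\label{eq:form}
\sum_j\frac1{\tau_j}\sum_{s\in I_j(t)}\eps_s\omega_{j,s}(t,v).
\end{equation}
Here $\omega_{j,s}(t,v)\in[-1,1]$ is determined by $\eps_{<s}$, and it vanishes unless $w_s$ $j$-covers $v$. Call an outcome {\em good} if
\[
\Big|\sum_{s\in I_j(t),\ s\ge s_0}\eps_s\omega_{j,s}(t,v)\Big|\le2\sqrt{\tau_i\tau_j}
\]
holds for both forms, all $t$, all $i\le j$, all $s_0\in I_i(t)$, and all $v$ that $w_{s_0}$ $i$-covers. Given $\eps_{<s_0}$, this set of nodes $v$ is fixed and has size less than $2^{\tau_i+1}$. By Azuma's inequality, the bound fails for each such node with probability at most $2e^{-2\tau_i}$. Since $\tau_i\ge\sqrt T$, a union bound shows that the outcome is good except with probability at most $16T^2J^2e^{-\sqrt T}$.

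Consider a good outcome, and fix $t$ and $v$. Let $i$ be the least index such that $w_{s_0}$ $i$-covers $v$ for some $s_0\in I_i(t)$. If there is none, \eqref{eq:form} is zero. Otherwise the terms with $j<i$ vanish, and for $j\ge i$ at most $\tau_i$ rounds of $I_j(t)$ precede $s_0$. So \eqref{eq:form} has absolute value at most
\[
\sum_{j\ge i}\Big(\frac{\tau_i}{\tau_j}+2\sqrt{\frac{\tau_i}{\tau_j}}\Big)\le2+\frac2{1-2^{-1/2}}<9.
\]
Thus $\|a_t\|_\infty\le9$ and $\|b_t\|_\star\le9$ for all $t$, and \eqref{eq:cert} is at most $9(2T+L)/J=27T/J$. On every outcome the left side of \eqref{eq:cert} is at most $T$. By \eqref{eq:sym},
\[
V(T,L)\le54T/J+32T^3J^2e^{-\sqrt T}\le55T/J
\]
for large $J$. \qed

\section{$0$-lookahead: $p$-balls}\label{app:lp}
We prove Theorem~\ref{thm:lp}. The symbols $\lesssim$ and $\gtrsim$ hide constants depending on $p,r,s$. Let $r'$ be the H\"older conjugate of $r$.

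\subsection{Upper Bounds}
Let $\phi$ be an even convex function on $\mathbb R$ with locally absolutely continuous derivative. For $h=y-x>0$,
\[
\Delta_\phi(x,y)=\int_x^y\min\{z-x,y-z\}\,\phi''(z)\,dz.
\]
If $\phi''$ is non-increasing in $|z|$, this is at least $\frac{h^2}4\phi''(|x|+|y|)$. If $\phi''$ is non-decreasing in $|z|$, it is at least $\frac{h^2}{16}\phi''(h/8)$, because a subset of the middle half of $[x,y]$ of measure $h/4$ has $|z|\ge h/8$. From now on $x,y\in K$ and $h=y-x$. Put $q=\max\{a,2\}$.

\medskip\noindent{\bf The case $r\ge p$.} Here $a\ge p$, so $R_0(x)=\sum_i|x_i|^a$ takes values in $[0,1]$ on $K$. Since $(a-1)r'=p$, we have $\|\nabla R_0\|_{r'}\le a$ on $K$.

If $a\ge2$, put $b=a$. Then $\Delta_{R_0}(x,y)\gtrsim\|h\|_b^q$. If $a<2$, define $b$ by $2/b=1/p+1/r=1+(2-a)/p$, and put $z_i=|x_i|+|y_i|$. H\"older's inequality gives
\[
\|h\|_b^2\le\|z\|_p^{2-a}\sum_{i:z_i>0}h_i^2z_i^{a-2}\lesssim\Delta_{R_0}(x,y).
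\]
In both cases $\|h\|_b^q\lesssim\Delta_{R_0}(x,y)$ and $q(1/p-1/b)=1/p-1/r$.

If $s\ge b$, then $\gamma=1/q$ and $\|h\|_s\le\|h\|_b$. If $s<b$, then $\gamma=\theta<1/q$, and interpolation gives $\|h\|_s\le\|h\|_b^{q\theta}\|h\|_p^{1-q\theta}\le2\|h\|_b^{q\theta}$. Either way $\|h\|_s\lesssim\Delta_{R_0}(x,y)^\gamma$. By Young's inequality, $\kappa R_0$ has type $(\kappa,a\kappa,O(\kappa^{-\gamma/(1-\gamma)}))$. Taking $\kappa=(T/L)^{1-\gamma}$ gives regret $O(L^\gamma T^{1-\gamma})$.

\medskip\noindent{\bf The case $r<p$.} Here $a<p$ and $\gamma=1/q$. If $p\le2$, then $\gamma=1/2$, and the bound follows from the case $r=p$ because $\|\cdot\|_p\le\|\cdot\|_r$. If $p>2$, let $R(x)=\sum_i\phi(x_i)$, where
\[
\phi(0)=\phi'(0)=0,\qquad\phi''(z)=\min\{\kappa_1|z|^{p-2},\kappa_2|z|^{q-2}\}.
\]
For $|z|\le1$ we have $\phi(z)\le\kappa_1|z|^p$ and $|\phi'(z)|\le\kappa_2|z|^{a-1}$. So we may take $\rho=\kappa_1$ and $\alpha=\kappa_2$. Moreover,
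\[
\Delta_R(x,y)\gtrsim\sum_i\min\{\kappa_1|h_i|^p,\kappa_2|h_i|^q\}=\kappa_1\|h'\|_p^p+\kappa_2\|h''\|_q^q,
\]
where $h=h'+h''$ splits the coordinates according to which term is smaller. As $q\le p\le s$, we have $\|h\|_s\le\|h'\|_p+\|h''\|_q$. Young's inequality gives $\lambda\lesssim\kappa_1^{-1/(p-1)}+\kappa_2^{-1/(q-1)}$. Taking $\kappa_1=T^{1-1/p}$ and $\kappa_2=(T/L)^{1-\gamma}$ gives the stated bound.

\subsection{Lower Bounds}
We apply \eqref{eq:fair} to three fair sequences, in sufficiently large dimension.
\begin{enumerate}
\item Let $\xi_t=\eps_te_1$. Use $m=\lceil L/2\rceil$ blocks of length $\lfloor T/m\rfloor$, and choose the better of $\pm e_1$ in each. The drift is at most $2(m-1)\le L$, and Khintchine's inequality gives $V\gtrsim\sqrt{LT}$.
\item Use $\lfloor T/\tau\rfloor$ blocks of length $\tau$. In the $i$-th round of a block let $\xi_t=\eps_te_i$. Throughout the block, let $u$ be $\tau^{-1/p}$ times the sum of its vectors $\xi_t$. This collects at least $\frac T2\tau^{-1/p}$. The drift is zero if $\tau=T$, and is always at most $2(T/\tau)\tau^{1/r-1/p}=2T\tau^{-a/p}$. Taking $\tau=T$ gives $V\gtrsim T^{1-1/p}$. Taking $\tau=\min\{T,\lceil(2T/L)^{p/a}\rceil\}$ gives $V\gtrsim T(L/T)^{1/a}$.
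\item Suppose $r>p$. Let $k=\lceil(2T/L)^{1/(1/p-1/r)}\rceil$ and $v=e_1+\dots+e_k$. Put $\xi_t=\eps_tk^{1/s-1}v$ and $u_t=\eps_tk^{-1/p}v$. The drift is at most $2Tk^{1/r-1/p}\le L$, so $V\ge Tk^{1/s-1/p}\gtrsim T(L/T)^\theta$.
\end{enumerate}
In the first two constructions, rounds outside the blocks have zero cost and $u$ does not move. The largest of these bounds matches the upper bound. \qed

\end{document}
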